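\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\DLR}{\mathrm{DLR}_{w,\alpha}(T)}
\newcommand{\A}{A_{w,\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Dynamic Local Regret for Online Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online meta-learner maintains an initialization that is adapted to each task of a changing stream. For nonconvex losses it can be judged by its dynamic local regret, which averages the gradients at the points played over a window of effective length $W$. Nazari and Khorram state an $\Oh(\ln T)$ bound over $T$ rounds when $W=\Theta(T)$. We give a randomized momentum method that uses one stochastic gradient per round and has expected regret $\Oh((\gamma V+\sigma^2T)/W)$ for any given window. Here $\gamma$ is the smoothness, $\sigma^2$ the noise variance, and $V=\Oh(T)$ the total variation of the losses. For $W=\Theta(T)$ this is a constant independent of the dimension. One run serves all windows at the price of a factor $\ln\ln T$, and a corresponding bound holds with high probability. The rate is minimax optimal whenever $\sigma^2T=\Oh(\gamma V)$. Randomization is necessary: the optimal deterministic rate with exact gradients is $\Theta(\gamma V)$ for every window. In particular, the earlier logarithmic bound does not hold for the algorithm for which it was stated.
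\end{abstract}

\section{Introduction}
Meta-learning uses earlier tasks to shorten the training needed on a new one. In its gradient-based form \cite{finn2017}, the shared knowledge is an initialization from which a gradient step gives a good task-specific model. When tasks arrive one at a time, choosing this initialization is an online learning problem \cite{finn2019}: the learner commits to $x_t\in\R^d$ and then meets a loss $\ell_t$.

These losses are usually nonconvex, so one asks for small gradients. Hazan, Singh and Zhang \cite{hazan} introduced a local regret that averages the gradients of the last $w$ losses at the \emph{current} point. Its optimal order is $T/w^2$; see \cite{jia} for a bilevel version and \cite{zhuang} for its use in meta-learning. Under drift it is more natural to evaluate each loss at the point played against it. This gives the \emph{dynamic local regret} of Aydore, Zhu and Foster \cite{aydore},
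\begin{equation}\label{eq:dlr}
\DLR\triangleq\sum_{t=1}^T\Big\|\frac1W\sum_{r=0}^{w-1}\alpha^r\nabla\ell_{t-r}(x_{t-r})\Big\|^2,
\qquad W\triangleq\sum_{r=0}^{w-1}\alpha^r,
\end{equation}
where $\ell_t=0$ for $t\le0$. It is a sliding-window relative of gradient equilibrium \cite{angelopoulos,lee}.

Two kinds of bounds on \eqref{eq:dlr} appear in the literature. The first kind allows arbitrary bounded smooth losses. As $\alpha\to1^-$, Aydore et al.\ state the rate $\Oh(T/W)$ for time-smoothed \textsc{Sgd}. Nazari and Khorram \cite{nk} study online meta-learning with \textsc{Adagrad} and \textsc{Adam} stepsizes, and state the rate $\Oh(\ln T)$ for $w=\Theta(T)$, in expectation and with high probability. Section~\ref{sec:lower} gives a counterexample to these statements.

The second kind depends on the total variation $V$ of the losses \cite{besbes}. The bilevel analyses of \cite{lin,bohne} give $\Oh(T/W+V)$ plus a term for the drift of the inner problem. With exact gradients, online gradient descent achieves $\Oh(V)$ for $w=1$, and hence for every window. Matching lower bounds are known for $w=1$ \cite{guan,jia}. In none of these bounds does a longer window reduce the term $V$, which is of order $T$ when consecutive tasks differ by a constant.

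We show that a randomized learner can divide $V$ by the window length. Theorem~\ref{thm:exp} and Corollary~\ref{cor:exp} give
\[
\E[\DLR]\le\frac{28(\gamma V+\sigma^2T)}{W}
\]
without knowledge of $V$, $\sigma$ or $T$. In the regime of \cite{nk} this replaces $\Oh(\ln T)$ by $\Oh(1)$, removes the dependence on $d$, and uses one oracle call per round instead of $w$. With exact gradients it improves the rate $\Oh(V)$ by a factor $W$, and the stated rate $\Oh(T/W)$ by a factor $T/V$. An extra factor $\Oh(\ln\ln T)$ gives the bound for all windows at once. Theorem~\ref{thm:hp} is the high probability version. Theorem~\ref{thm:lower} shows that $\gamma V/W$ cannot be improved and that deterministic learners gain nothing from the window.

The method builds on ideas from offline optimization. We use the exponential random scaling of Zhang and Cutkosky \cite{zc}, a development of \cite{cmo}. Alternating a momentum move of random length with a gradient step is the structure of the continuized Nesterov method of Even et al.\ \cite{even}. The closest analysis is that of Hermant et al.\ \cite[Lemma~4]{hermant}, who control the momentum and the gradients of that method by one Lyapunov function, for a fixed nonconvex objective and exact gradients. With a single momentum vector, our Lemma~\ref{lem:energy} is a discrete, noisy, time-varying counterpart of their inequality. To our knowledge, the regret bounds, the combination of momenta that serves all windows, and the separation between randomized and deterministic learners are new.

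\paragraph{Outline.}
Section~\ref{sec:prelim} recalls the setting and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:exp} and~\ref{sec:hp} contain the upper bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} the open questions. Proofs are in the supplementary material.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_\infty=\sup_x|f(x)|$, $[T]=\{1,\dots,T\}$, and $\preceq$ for the semidefinite order. A \emph{window} is a pair $(w,\alpha)\in[T]\times(0,1]$, so that $1\le W\le T$. For a sequence $z=(z_1,\dots,z_T)$ in $\R^d$, extended by $z_t=0$ for $t\le0$, put
\[
\A(z)\triangleq\sum_{t=1}^T\Big\|\frac1W\sum_{r=0}^{w-1}\alpha^rz_{t-r}\Big\|^2 .
\]
Jensen's inequality gives $\A(z)\le\sum_t\|z_t\|^2$. With $h_t\triangleq\nabla\ell_t(x_t)$ we have $\DLR=\A(h)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Online Meta-Learning Framework}\label{sec:meta}
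In round $t$ the learner holds a meta-parameter $x_t$ and receives a task with training data $\mathcal D_t^{tr}$ and test data $\mathcal D_t^{ts}$. The inner level takes a gradient step of size $\theta$ on the training loss, and the result is evaluated on the test data. The outer level therefore faces the loss
\[
\ell_t(x)=\ell\big(x-\theta\nabla\ell(x,\mathcal D_t^{tr}),\,\mathcal D_t^{ts}\big).
\]
Suppose, as in \cite{zhuang,nk}, that $\ell$ is bounded by $D$, is $L_0$-Lipschitz and $\gamma_0$-smooth, and has an $H$-Lipschitz Hessian. Then $\ell_t$ is bounded by $D$, is $(1+\theta\gamma_0)L_0$-Lipschitz, and is $(\theta L_0H+(1+\theta\gamma_0)^2\gamma_0)$-smooth \cite{zhuang}. We use only these three properties of $\ell_t$.

\subsection{Adaptive Stepsizes and Random Scaling}\label{sec:tools}
Our gradient steps have the form $-P_tg_t$, where $g_t$ is a stochastic gradient and $P_t$ is a symmetric matrix determined before round $t$. We assume, for constants $0\le\eta_-\le\eta_+$, that
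\begin{equation}\label{eq:P}
\eta_-I\preceq P_t\preceq\eta_+I .
\end{equation}
The simplest choice is $P_t=\eta I$. Another is $P_t=\mathrm{diag}(\eta/\sqrt{\epsilon+v_{t-1}})$, where $v_{t-1}$ is the coordinatewise sum (\textsc{Adagrad} \cite{duchi}) or discounted sum (\textsc{Adam} \cite{kingma}) of past squared gradients, delayed by one round as in \cite{li}. It satisfies \eqref{eq:P} with $\eta_-=0$ and $\eta_+=\eta/\sqrt\epsilon$. Clipping its entries gives any prescribed range.

Let $s$ be exponentially distributed with mean one. If $\psi$ is continuously differentiable and $\psi,\psi'$ are bounded, then
\begin{equation}\label{eq:ibp}
\E[\psi(s)-\psi'(s)]=-\int_0^\infty\big(e^{-\tau}\psi(\tau)\big)'\,d\tau=\psi(0).
\end{equation}
Applied to a loss along a ray, this is the random scaling identity of \cite{zc}. It equates the expected change of the loss with the expected directional derivative at the endpoint, however long the step is.

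\section{Algorithm}\label{sec:alg}
\begin{algorithm}[t]
\caption{Dynamic Time-Smoothed Random Momentum (\textsc{Dts-Rm})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_1\in\R^d$, time scales $N_1,\dots,N_J\ge1$, momentum stepsize $\mu>0$, a rule for $P_t$ obeying \eqref{eq:P}.
\STATE Set $q=1+\ln J$ and $K=(2q-1)J^{1/q}$. For $j\in[J]$ set $\beta_j=1-1/N_j$, $m_{0,j}=0$, $Q_{0,j}=0$.
\FOR{$t=1,\dots,T$}
\STATE $\Psi_{t-1}=\big(\sum_jQ_{t-1,j}^{\,q}\big)^{1/q}$.
\STATE $u_t=\frac1K\sum_j(Q_{t-1,j}/\Psi_{t-1})^{q-1}\beta_jm_{t-1,j}$, with $u_t=0$ if $\Psi_{t-1}=0$.
\STATE Draw $s_t\sim\mathrm{Exp}(1)$ and play $x_t=y_t-\mu s_tu_t$.
\STATE Receive a stochastic gradient $g_t$ of $\ell_t$ at $x_t$ and set $y_{t+1}=x_t-P_tg_t$.
\STATE For $j\in[J]$: $m_{t,j}=\beta_jm_{t-1,j}+g_t$ and $Q_{t,j}=Q_{t-1,j}+\|m_{t,j}\|^2-\beta_j^2\|m_{t-1,j}\|^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

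Algorithm~\ref{alg} is our outer-level learner. Call a window \emph{covered} if $N_j\le W\le4N_j$ for some $j$. Two choices of time scales are of interest.
\begin{itemize}
\item \emph{One window.} Take $J=1$ and $N_1=W$. Then $K=1$, and $u_t=\beta_1m_{t-1,1}$ is ordinary momentum.
\item \emph{All windows.} Take $J=1+\lfloor\log_4T\rfloor$ and $N_j=4^{j-1}$. Then every window is covered, and $K\le e(1+2\ln J)=\Oh(\ln\ln T)$.
\end{itemize}
The method differs from that of \cite{nk} in three ways. It never queries an old loss. Its momentum step has random length, so that \eqref{eq:ibp} controls the correlation between the new gradient and the old ones. It also takes a separate gradient step, whose descent pays for the squared norm of the new gradient. For diagonal $P_t$, a round costs $\Oh(Jd)$ time and memory.

Let $\F_t$ be the $\sigma$-field generated by $\ell_1,\dots,\ell_t$, by $P_1,\dots,P_t$, and by $(s_i,g_i)_{i<t}$. Write $\E_t=\E[\,\cdot\mid\F_t]$ and $\xi_t\triangleq g_t-h_t$.

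\begin{assum}\label{as:oracle}
For each $t$, the variable $s_t$ is independent of $\F_t$, and $\E[\xi_t\mid\F_t,s_t]=0$.
\end{assum}
Thus a task may depend on the whole past, but not on the current draw $s_t$. Any task sequence fixed in advance is allowed.

\begin{assum}\label{as:var}
For each $t$, $\E[\|\xi_t\|^2\mid\F_t,s_t]\le\sigma^2$.
\end{assum}

\section{Convergence Analysis in Expectation}\label{sec:exp}
\begin{assum}\label{as:loss}
Each $\ell_t:\R^d\to[-D,D]$ is $L$-Lipschitz and has a $\gamma$-Lipschitz gradient. With $\ell_0=\ell_{T+1}=0$, the constant $V>0$ satisfies $\sum_{t=0}^T\|\ell_{t+1}-\ell_t\|_\infty\le V$ almost surely.
\end{assum}
The value $V=2DT$ is always admissible. Hence Assumption~\ref{as:loss} holds in the setting of Section~\ref{sec:meta} with no restriction on the drift.

The first lemma is deterministic. For any sequence $z$, let $u_t(z)$ be the vector computed by lines 4, 5 and 8 of Algorithm~\ref{alg} with $z$ in place of $g$. It depends only on $z_1,\dots,z_{t-1}$. Define
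\[
\Phi_n(z)\triangleq\sum_{t=1}^n\big(2\ip{u_t(z)}{z_t}+\|z_t\|^2\big),\qquad\Phi_0(z)=0 .
\]

\begin{lem}\label{lem:pot}
For every sequence $z$ and every $t\in[T]$:
\begin{enumerate}
\item[(a)] $\Phi_t(z)\ge0$ and $\|u_t(z)\|^2\le\Phi_{t-1}(z)$;
\item[(b)] $\A(z)\le9K\Phi_T(z)/W$ for every covered window.
\end{enumerate}
\end{lem}
The proof uses a polynomial potential, a standard tool in approachability and prediction with experts \cite{blackwell,cbl}. The second lemma bounds $\Phi_n(g)$ along the run in terms of
\[
Z_t\triangleq\ell_t(x_t)-\ell_t(y_t)+\mu\ip{u_t}{h_t}.
\]

\begin{lem}\label{lem:energy}
Under Assumptions~\ref{as:oracle} and~\ref{as:loss}, $\E_t[Z_t]=0$, and for every $n\in[T]$,
\[
\frac\mu2\Phi_n(g)\le V+\sum_{t=1}^n\Big(Z_t+\mu\ip{u_t}{\xi_t}+\frac\mu2\|g_t\|^2-\ip{h_t}{P_tg_t}+\frac\gamma2\|P_tg_t\|^2\Big).
\]
\end{lem}

Together they give the main result.

\begin{thm}\label{thm:exp}
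Under Assumptions~\ref{as:oracle}, \ref{as:var} and~\ref{as:loss}, Algorithm~\ref{alg} satisfies, for every covered window,
\[
\E[\DLR]\le\frac{12KC}{\mu W}+\frac{4\sigma^2T}{W},
\]
where $C$ may be chosen as follows.
\begin{enumerate}
\item[(a)] For arbitrary stepsizes, $C=2V+(\mu+\gamma\eta_+^2)(L^2+\sigma^2)T$.
\item[(b)] If $\mu\le\eta_-\le\eta_+\le1/\gamma$, then $C=2V+(\mu+\gamma\eta_+^2)\sigma^2T$. In this case we also have
$(\eta_--\mu)\sum_{t=1}^T\E\|\nabla\ell_t(x_t)\|^2\le C$.
\end{enumerate}
\end{thm}
Part (a) gives the rate $\Oh(KT/W)$ without tuning. It applies to the unclipped \textsc{Adagrad} and \textsc{Adam} matrices of Section~\ref{sec:tools} for any fixed $\mu,\eta,\epsilon>0$. Part (b) gives the sharp dependence on the variation.

\begin{cor}\label{cor:exp}
Under the assumptions of Theorem~\ref{thm:exp}, the following hold for every covered window.
\begin{enumerate}
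\item[(a)] If $\mu=1/\gamma$ and $P_t=I/\gamma$, then $\E[\DLR]\le28K(\gamma V+\sigma^2T)/W$.
\item[(b)] If $\mu=\gamma\eta^2$ and $P_t=\eta I$ with $\eta=\min\{1/(2\gamma),\sqrt{V/(\gamma\sigma^2T)}\}$, then
\[
\E[\DLR]\le\frac{96K(\gamma V+\sigma^2T)}{W}
\quad\text{and}\quad
\sum_{t=1}^T\E\|\nabla\ell_t(x_t)\|^2\le16\gamma V+8\sigma\sqrt{\gamma VT}.
\]
\end{enumerate}
\end{cor}
For one window with $W=\Theta(T)$, part (a) is $\Oh(\gamma D+\sigma^2)$. Suppose that, as in \cite{nk}, we may make $w$ independent oracle calls per round. Averaging them replaces $\sigma^2$ by $\sigma^2/w$, and the bound becomes $\Oh((\gamma V+\sigma^2)/T)$. The cumulative regret then tends to zero whenever $V=o(T)$. Part (b) shows that the same iterates can also retain the unsmoothed rate of online \textsc{Sgd} \cite{guan}.

\section{Convergence Analysis with High Probability}\label{sec:hp}
To control a single run we use the usual light-tail condition, as in \cite{li}.

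\begin{assum}\label{as:subg}
For some $\kappa>0$ and each $t$, $\E[\exp(\|\xi_t\|^2/\kappa^2)\mid\F_t,s_t]\le e$.
\end{assum}
The difficulty lies in the learner's own randomness. A concentration bound for $\sum_tZ_t$ based on the worst-case gradient norm would add a term of order $L^2T/W$ and lose the dependence on $V$. We apply \eqref{eq:ibp} to the exponential of the loss instead. The resulting bound involves only the gradients actually met, and the descent step pays for those.

\begin{lem}\label{lem:mgf}
Let Assumptions~\ref{as:oracle}, \ref{as:loss} and~\ref{as:subg} hold.
\begin{enumerate}
\item[(a)] For $\lambda>0$, on the event $\lambda\mu L\|u_t\|\le\frac12$ we have
$\E_t\exp\big(\lambda Z_t-\lambda^2\mu^2\ip{u_t}{h_t}^2\big)\le1$.
\item[(b)] For every $\F_t$-measurable vector $b$, $\E_t\exp\ip{b}{\xi_t}\le\exp(\kappa^2\|b\|^2)$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:hp}
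Let Assumptions~\ref{as:oracle}, \ref{as:loss} and~\ref{as:subg} hold. Fix $\delta\in(0,1)$, put $\Lambda=\ln(4/\delta)$, and suppose that $18\Lambda\mu\le\eta_-\le\eta_+\le1/\gamma$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\DLR\le\frac{27KR}{W}
\]
simultaneously for all covered windows, where
\[
R\triangleq\frac4\mu\big(V+\eta_+\kappa^2(T+\Lambda)\big)+256\Lambda\big(\kappa^2T+L^2\Lambda\big).
\]
\end{thm}

\begin{cor}\label{cor:hp}
In Theorem~\ref{thm:hp}, take $P_t=I/\gamma$ and $\mu=1/(18\gamma\Lambda)$. With probability at least $1-\delta$, all covered windows satisfy
\[
\DLR=\Oh\Big(\frac{K\Lambda}{W}\big(\gamma V+\kappa^2T+(L^2+\kappa^2)\Lambda\big)\Big),
\]
with an absolute implied constant.
\end{cor}
For one window with $W=\Theta(T)$ and fixed $\delta$, the regret is again bounded independently of $T$ and $d$.

\section{Lower Bounds}\label{sec:lower}
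Given $\gamma,V>0$, put $D=V/(2T)$ and $k=\sqrt{\gamma/D}$. Fix a unit vector $e_1\in\R^d$ and consider the functions
\begin{equation}\label{eq:waves}
f_\phi(x)=D\sin(k\ip{e_1}{x}+\phi),\qquad\phi\in\R .
\end{equation}
Any sequence of $T$ of them satisfies Assumption~\ref{as:loss} with $L=\sqrt{\gamma D}$. Their Hessians are $\gamma k$-Lipschitz.

\begin{thm}\label{thm:lower}
Fix a window, and allow the learner to know $\ell_1,\dots,\ell_{t-1}$ completely when it chooses $x_t$.
\begin{enumerate}
\item[(a)] For every deterministic learner, some fixed sequence from \eqref{eq:waves} gives $\DLR\ge\gamma V/6$.
\item[(b)] For every randomized learner, some fixed sequence from \eqref{eq:waves} gives $\E[\DLR]\ge\gamma V/(16W)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:minimax}
Consider $\gamma$-smooth loss sequences with variation at most $V$. If $\sigma^2T\le\gamma V$, the minimax expected dynamic local regret lies between $\gamma V/(16W)$ and $56\gamma V/W$. For deterministic learners with exact gradients, the minimax regret lies between $\gamma V/6$ and $2\gamma V$.
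\end{cor}

\paragraph{Consequence for earlier statements.}
Take $V=2DT$ with $D$ and $\gamma$ fixed. The losses \eqref{eq:waves} arise in meta-learning from a constant training loss and the test loss $f_\phi$. Exact gradients satisfy all the noise assumptions of \cite{aydore,nk}, and with them the algorithms of both papers are deterministic. By Theorem~\ref{thm:lower}(a), their worst-case regret is at least $\gamma DT/3$ for every window. Their iterates are continuous in $\alpha$, so the sequence built for $\alpha=1$ also works in the limit $\alpha\to1^-$. This contradicts \cite[Theorem~3.4]{aydore} and \cite[Corollaries~1--4]{nk}. The proof of \cite[Theorem~1]{nk} drops the factor $(2-\alpha^w+\alpha^{w-1})/(1-\alpha)$ in that limit, where it diverges.

\paragraph{Why the dependence on $V$ matters.}
The worst-case rate $T/W$ alone does not certify learning. Draw each $x_t$ afresh from $\mathcal N(0,\rho^2I)$. Gaussian integration by parts bounds the conditional mean of $h_t$ by $D/\rho$ in norm. Splitting $h_t$ into this mean and a martingale difference gives
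\[
\E[\DLR]\le2TD^2/\rho^2+2L^2T/W
\]
with no feedback at all. (See \cite{hallak} for a related criticism of windowed regret.) Corollary~\ref{cor:exp} is stronger in two respects: its bound shrinks when consecutive tasks are similar, and part (b) controls the individual gradients. The example also shows that the term $\sigma^2T/W$ is not optimal when $\sigma\gg L$.

\section{Conclusion}\label{sec:concl}
With exact gradients or moderate noise, the minimax dynamic local regret is $\Theta(\gamma V/W)$. A momentum step of random length followed by a gradient step attains it with one oracle call per round, while deterministic learners lose a factor $W$. For windows proportional to the horizon, this gives constant regret in online meta-learning, both in expectation and with high probability. We have not determined the minimax rate when $\sigma^2T\gg\gamma V$, nor whether the factor $\ln\ln T$ is needed to serve all windows at once.

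\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
Throughout, $a_r=\alpha^r$ for $0\le r<w$, and $a_r=0$ for all other integers $r$.

\subsection*{Details of Section~\ref{sec:exp}}
\subsubsection*{PROOF OF LEMMA~\ref{lem:pot}}
All quantities in this proof are computed from $z$. Summing the recursion for $Q_{t,j}$ gives
\begin{equation}\label{eq:Q}
Q_{t,j}=\|m_{t,j}\|^2+(1-\beta_j^2)\sum_{i=1}^{t-1}\|m_{i,j}\|^2\ \ge0 .
\end{equation}
We use H\"older's inequality in the following form: if $b_j>0$ and $\sum_jb_j^q=1$, then
\begin{equation}\label{eq:holder}
\sum_{j=1}^Jb_j^{q-c}\le J^{c/q}\qquad\text{for }0\le c\le q .
\end{equation}

\emph{The potential.} We first prove that
\begin{equation}\label{eq:step}
\Psi_t-\Psi_{t-1}\le K\big(2\ip{u_t}{z_t}+\|z_t\|^2\big).
\end{equation}
If $z_1=\dots=z_{t-1}=0$, then $\Psi_{t-1}=0$, $u_t=0$ and $\Psi_t=J^{1/q}\|z_t\|^2$, so \eqref{eq:step} holds. Otherwise define, for $\tau\in[0,1]$,
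\[
G_j(\tau)=\|\beta_jm_{t-1,j}+\tau z_t\|^2+(1-\beta_j^2)\sum_{i=1}^{t-1}\|m_{i,j}\|^2,
\qquad
\varphi(\tau)=\Big(\sum_jG_j(\tau)^q\Big)^{1/q}.
\]
Each $G_j$ is positive, because $\beta_j<1$ and the first nonzero $z_i$ equals $m_{i,j}$. Hence $\varphi$ is smooth. By \eqref{eq:Q}, $G_j(0)=Q_{t-1,j}$ and $G_j(1)=Q_{t,j}$, so $\varphi(0)=\Psi_{t-1}$ and $\varphi(1)=\Psi_t$. Since $\varphi'=\sum_j(G_j/\varphi)^{q-1}G_j'$ and $G_j'(0)=2\beta_j\ip{m_{t-1,j}}{z_t}$, we have $\varphi'(0)=2K\ip{u_t}{z_t}$.

Moreover $G_j''=2\|z_t\|^2$, and $(G_j')^2\le4G_j\|z_t\|^2$ by the Cauchy--Schwarz inequality. Therefore
\begin{align*}
\varphi''&=-(q-1)\frac{(\varphi')^2}{\varphi}+\sum_j\Big(\frac{G_j}{\varphi}\Big)^{q-1}\Big((q-1)\frac{(G_j')^2}{G_j}+G_j''\Big)\\
&\le(4q-2)\|z_t\|^2\sum_j\Big(\frac{G_j}{\varphi}\Big)^{q-1}\le2K\|z_t\|^2,
\end{align*}
where the last step is \eqref{eq:holder} with $c=1$. Taylor's formula gives \eqref{eq:step}. Summing over $t$,
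\begin{equation}\label{eq:PsiPhi}
0\le Q_{n,j}\le\Psi_n\le K\Phi_n\qquad\text{for all }n\text{ and }j.
\end{equation}

\emph{Part (a).} Nonnegativity is contained in \eqref{eq:PsiPhi}. If $\Psi_{t-1}=0$, then $u_t=0$. Otherwise all $Q_{t-1,j}$ are positive. Using $\|m_{t-1,j}\|\le Q_{t-1,j}^{1/2}$ and \eqref{eq:holder} with $c=1/2$, we get
\[
\|u_t\|\le\frac{\sqrt{\Psi_{t-1}}}{K}\sum_j\Big(\frac{Q_{t-1,j}}{\Psi_{t-1}}\Big)^{q-1/2}\le\frac{\sqrt{J^{1/q}\Psi_{t-1}}}{K}.
\]
As $J^{1/q}\le K$, this yields $\|u_t\|^2\le\Psi_{t-1}/K\le\Phi_{t-1}$.

\emph{Part (b).} Choose $j$ with $\rho\triangleq W/N_j\in[1,4]$, and set $m_{t,j}=0$ for $t\le0$. Since $z_t=m_{t,j}-\beta_jm_{t-1,j}$,
\[
\sum_ra_rz_{t-r}=\sum_{r=0}^wc_rm_{t-r,j},
\qquad c_r\triangleq a_r-\beta_ja_{r-1}=\beta_j(a_r-a_{r-1})+\frac{a_r}{N_j}.
\]
The sequence $(a_r)$ jumps from $0$ to $1$ and then decreases to $0$. Hence $\sum_r|a_r-a_{r-1}|=2$ and $\sum_r|c_r|\le2+\rho$. By the triangle inequality in $(\R^d)^T$, followed by \eqref{eq:Q} and $1-\beta_j^2\ge1/N_j$,
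\[
W^2\A(z)\le(2+\rho)^2\sum_{t=1}^T\|m_{t,j}\|^2\le(2+\rho)^2N_jQ_{T,j}=\frac{(2+\rho)^2}{\rho}\,WQ_{T,j}.
\]
On $[1,4]$ we have $(2+\rho)^2\le9\rho$. Now apply \eqref{eq:PsiPhi}.\qed

\subsubsection*{PROOF OF LEMMA~\ref{lem:energy}}
Conditionally on $\F_t$, the function
\begin{equation}\label{eq:psi}
\psi(s)=\ell_t(y_t-\mu su_t)-\ell_t(y_t)
\end{equation}
is fixed. It satisfies $\psi(0)=0$, $|\psi|\le2D$ and $|\psi'|\le\mu L\|u_t\|$. Since $\psi'(s_t)=-\mu\ip{u_t}{h_t}$, we have $Z_t=\psi(s_t)-\psi'(s_t)$. Thus $\E_t[Z_t]=0$ by \eqref{eq:ibp}.

Smoothness gives $\ell_t(y_{t+1})\le\ell_t(x_t)-\ip{h_t}{P_tg_t}+\frac\gamma2\|P_tg_t\|^2$. Combining this with the definition of $Z_t$,
\begin{equation}\label{eq:oneround}
\mu\ip{u_t}{h_t}\le Z_t+\ell_t(y_t)-\ell_t(y_{t+1})-\ip{h_t}{P_tg_t}+\frac\gamma2\|P_tg_t\|^2 .
\end{equation}
For any points $y_1,\dots,y_{n+1}$,
\begin{equation}\label{eq:tele}
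\sum_{t=1}^n\big(\ell_t(y_t)-\ell_t(y_{t+1})\big)=\sum_{t=1}^n(\ell_t-\ell_{t-1})(y_t)-\ell_n(y_{n+1})\le V,
\end{equation}
because $\|\ell_n\|_\infty\le\sum_{t=n}^T\|\ell_{t+1}-\ell_t\|_\infty$. Add $\mu\ip{u_t}{\xi_t}+\frac\mu2\|g_t\|^2$ to both sides of \eqref{eq:oneround}, sum over $t\le n$, and use \eqref{eq:tele}.\qed

\subsubsection*{PROOF OF THEOREM~\ref{thm:exp}}
We have $\|h_t\|\le L$ and $\|u_t\|\le J\sum_{i<t}\|g_i\|$, so every term in Lemma~\ref{lem:energy} is integrable. The quantities $u_t$, $h_t$ and $P_t$ are determined by $\F_t$ and $s_t$. Hence all terms linear in $\xi_t$ have mean zero, as does $Z_t$. Taking expectations in Lemma~\ref{lem:energy} with $n=T$ and multiplying by two,
\begin{equation}\label{eq:mean}
\mu\,\E\Phi_T(g)\le2V+(\mu+\gamma\eta_+^2)\sigma^2T+\sum_{t=1}^T\E\big[\mu\|h_t\|^2-2\ip{h_t}{P_th_t}+\gamma\|P_th_t\|^2\big].
\end{equation}
The bracket is always at most $(\mu+\gamma\eta_+^2)L^2$. In case (b) we have $\gamma P_t^2\preceq P_t$, so it is at most $-(\eta_--\mu)\|h_t\|^2\le0$. In both cases $\E\Phi_T(g)\le C/\mu$. Since $\Phi_T(g)\ge0$, inequality \eqref{eq:mean} also proves the last assertion of (b).

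The $\xi_t$ are martingale differences, so
\[
\E\A(\xi)\le\frac{\sigma^2T}{W^2}\sum_ra_r^2\le\frac{\sigma^2T}{W}.
\]
Finally, $h=g-\xi$ and $\|b-b'\|^2\le\frac43\|b\|^2+4\|b'\|^2$. By Lemma~\ref{lem:pot}(b),
\[
\E\A(h)\le\frac43\cdot\frac{9K}{W}\,\E\Phi_T(g)+4\,\E\A(\xi)\le\frac{12KC}{\mu W}+\frac{4\sigma^2T}{W}.
\]
This is the stated bound.\qed

\subsubsection*{PROOF OF COROLLARY~\ref{cor:exp}}
Both parts use Theorem~\ref{thm:exp}(b) and $K\ge1$. In (a), $C/\mu=2\gamma V+2\sigma^2T$, so the expected regret is at most $K(24\gamma V+28\sigma^2T)/W$.

In (b), $\mu\le\eta/2$ and $V/\mu=\max\{4\gamma V,\sigma^2T\}$. Thus $C/\mu=2V/\mu+2\sigma^2T\le8\gamma V+4\sigma^2T$, and the expected regret is at most $K(96\gamma V+52\sigma^2T)/W$. Also $C=2V+2\gamma\eta^2\sigma^2T\le4V$. Hence $\sum_t\E\|h_t\|^2\le8V/\eta\le16\gamma V+8\sigma\sqrt{\gamma VT}$.\qed

\subsection*{Details of Section~\ref{sec:hp}}
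\subsubsection*{PROOF OF LEMMA~\ref{lem:mgf}}
(a) Condition on $\F_t$ and let $f=\lambda\psi$, with $\psi$ as in \eqref{eq:psi}. Then $f$ is bounded, $f(0)=0$ and $|f'|\le\frac12$. The exponent in the statement equals $f(s_t)-f'(s_t)-f'(s_t)^2$. Since $e^{-v-v^2}\le1-v$ for $|v|\le\frac12$,
\[
\E_t\exp\big(f(s_t)-f'(s_t)-f'(s_t)^2\big)\le\E_t\big[e^{f(s_t)}(1-f'(s_t))\big]=e^{f(0)}=1 .
\]
The first equality is \eqref{eq:ibp} applied to $e^f$.

(b) This is standard, and we include the argument. Let $X=\ip{b}{\xi_t}$ and $c=\kappa^2\|b\|^2$. By Jensen's inequality, $\E_t\exp(p\|\xi_t\|^2/\kappa^2)\le e^p$ for $p\in[0,1]$. If $c\le1$, then $e^X\le X+e^{X^2}$, $\E_tX=0$ and $X^2\le c\|\xi_t\|^2/\kappa^2$ give $\E_te^X\le e^c$. If $c>1$, then $X\le c/2+\|\xi_t\|^2/(2\kappa^2)$ gives $\E_te^X\le e^{(c+1)/2}\le e^c$.\qed

\subsubsection*{PROOF OF THEOREM~\ref{thm:hp}}
\emph{A pathwise bound.} Since $\gamma P_t^2\preceq P_t$,
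\[
-\ip{h_t}{P_tg_t}+\frac\gamma2\|P_tg_t\|^2\le-\ip{h_t}{P_tg_t}+\frac12\ip{g_t}{P_tg_t}=\frac12\ip{\xi_t}{P_t\xi_t}-\frac12\ip{h_t}{P_th_t}.
\]
Also $\frac\mu2\|g_t\|^2\le\mu\|h_t\|^2+\mu\|\xi_t\|^2$. As $\Lambda>1$, the stepsize condition implies $\eta_-/2-\mu\ge8\Lambda\mu$ and $\eta_+/2+\mu\le\eta_+$. Lemma~\ref{lem:energy} therefore gives
\begin{equation}\label{eq:path}
\frac\mu2\Phi_n(g)\le V+\sum_{t=1}^n\Big(Z_t-8\Lambda\mu\|h_t\|^2+\mu\ip{u_t}{\xi_t}+\eta_+\|\xi_t\|^2\Big).
\end{equation}

\emph{Four supermartingales.} Suppose $X_t$ is $\F_{t+1}$-measurable and $\E_te^{X_t}\le1$. Then $\exp(\sum_{t\le n}X_t)$ is a nonnegative supermartingale. By Ville's maximal inequality, outside an event of probability $e^{-\Lambda}=\delta/4$ we have $\sum_{t\le n}X_t\le\Lambda$ for all $n\le T$.

Let $u_t'=u_t(\xi)$. Let $\chi_t$ and $\chi_t'$ be the indicators of $\|u_t\|^2\le R$ and $\|u_t'\|^2\le R$. These three quantities are $\F_t$-measurable. Put $\lambda=8\Lambda/(\mu R)$ and $\nu=16\Lambda/R$. Because $R\ge256\Lambda^2L^2$, we have $\lambda\mu L\sqrt R\le\frac12$. By Lemma~\ref{lem:mgf} and Assumption~\ref{as:subg}, each of the following is an admissible choice of $X_t$:
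\begin{gather*}
\chi_t\big(\lambda Z_t-\lambda^2\mu^2\ip{u_t}{h_t}^2\big),\qquad \|\xi_t\|^2/\kappa^2-1,\\
\nu\chi_t\ip{u_t}{\xi_t}-\nu^2\kappa^2R,\qquad\nu\chi_t'\ip{u_t'}{\xi_t}-\nu^2\kappa^2R .
\end{gather*}
Hence, with probability at least $1-\delta$, the following hold for all $n\le T$:
\begin{gather}
\sum_{t\le n}\chi_tZ_t\le8\Lambda\mu\sum_{t\le n}\|h_t\|^2+\frac{\mu R}{8},
\qquad\sum_{t\le n}\|\xi_t\|^2\le\kappa^2(T+\Lambda),\label{eq:ev1}\\
\max\Big\{\sum_{t\le n}\chi_t\ip{u_t}{\xi_t},\ \sum_{t\le n}\chi_t'\ip{u_t'}{\xi_t}\Big\}\le16\Lambda\kappa^2T+\frac{R}{16}\le\frac R8 .\label{eq:ev2}
\end{gather}
We work on this event from now on.

\emph{Removing the indicators.} We show by induction that $\Phi_n(g)\le R$ and $\Phi_n(\xi)\le R/2$. This is clear for $n=0$. Suppose it holds for all indices below $n$. By Lemma~\ref{lem:pot}(a), applied to $g$ and to $\xi$, we have $\chi_t=\chi_t'=1$ for all $t\le n$. Then \eqref{eq:path}, \eqref{eq:ev1}, \eqref{eq:ev2} and the definition of $R$ give
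\[
\frac\mu2\Phi_n(g)\le V+\eta_+\kappa^2(T+\Lambda)+\frac{\mu R}{4}\le\frac{\mu R}{2}.
\]
Since $\eta_+\ge\mu$, we have $R\ge4\kappa^2(T+\Lambda)$, and so
\[
\Phi_n(\xi)=\sum_{t\le n}\big(2\ip{u_t'}{\xi_t}+\|\xi_t\|^2\big)\le\frac R4+\kappa^2(T+\Lambda)\le\frac R2 .
\]
This completes the induction. By Lemma~\ref{lem:pot}(b), every covered window satisfies
\[
\A(h)\le2\A(g)+2\A(\xi)\le\frac{18K}{W}\Big(R+\frac R2\Big)=\frac{27KR}{W}.
\]
The event does not depend on the window, which proves the theorem.\qed

\subsubsection*{PROOF OF COROLLARY~\ref{cor:hp}}
With these stepsizes,
\[
R=72\Lambda\big(\gamma V+\kappa^2(T+\Lambda)\big)+256\Lambda\big(\kappa^2T+L^2\Lambda\big)\le328\Lambda\big(\gamma V+\kappa^2T+(L^2+\kappa^2)\Lambda\big).
\]
Substitute this into Theorem~\ref{thm:hp}.\qed

\subsection*{Details of Section~\ref{sec:lower}}
\subsubsection*{PROOF OF THEOREM~\ref{thm:lower}}
If $\ell_t=f_{\phi_t}$, then $h_t=\sqrt{\gamma D}\cos(k\ip{e_1}{x_t}+\phi_t)\,e_1$. The sequence $a_0,\dots,a_{T-1}$ is nonincreasing and $w\le T$. Hence, for $t\in[T]$,
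\begin{equation}\label{eq:prefix}
\sum_{r<t}a_r\ge\frac tT\,W,
\qquad
\sum_{r<t}a_r^2\ge\frac tT\sum_{r=0}^{w-1}\alpha^{2r}=\frac tT\cdot\frac{1+\alpha^w}{1+\alpha}\,W\ge\frac{tW}{2T}.
\end{equation}

(a) The point $x_t$ is a function of $\phi_1,\dots,\phi_{t-1}$. We may therefore define $\phi_t=-k\ip{e_1}{x_t}$ recursively, before play begins. Then $h_t=\sqrt{\gamma D}\,e_1$ for every $t$, and \eqref{eq:prefix} gives
\[
\DLR\ge\gamma D\sum_{t=1}^T\frac{t^2}{T^2}\ge\frac{\gamma DT}{3}=\frac{\gamma V}{6}.
\]

(b) Draw the $\phi_t$ uniformly from $[0,2\pi)$, independently of each other and of the learner's randomness. Given $x_t$ and all earlier rounds, $h_t$ has mean zero and second moment $\gamma D/2$. The $h_t$ are thus orthogonal in $L^2$, and \eqref{eq:prefix} gives
\[
\E[\DLR]=\frac{\gamma D}{2W^2}\sum_{t=1}^T\sum_{r<t}a_r^2\ge\frac{\gamma DT}{8W}=\frac{\gamma V}{16W}.
\]
For some fixed choice of the phases, the expectation over the learner's randomness is at least this large.\qed

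\subsubsection*{PROOF OF COROLLARY~\ref{cor:minimax}}
Exact gradients are an admissible oracle for every $\sigma$, so both lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, variation at most $V$ implies $\|\ell_t\|_\infty\le V/2$. Smoothness gives
\begin{equation}\label{eq:gd}
\|\nabla\ell_t(x)\|^2\le2\gamma\big(\ell_t(x)-\ell_t(x-\nabla\ell_t(x)/\gamma)\big)\le2\gamma V,
\end{equation}
so Assumption~\ref{as:loss} holds. The randomized upper bound is Corollary~\ref{cor:exp}(a) with $J=1$ and $N_1=W$. For the deterministic one, take $x_{t+1}=x_t-h_t/\gamma$. The first inequality in \eqref{eq:gd}, together with \eqref{eq:tele}, gives $\A(h)\le\sum_t\|h_t\|^2\le2\gamma V$.\qed

\end{document}
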